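# Sqrt(d) Dimension Dependence of Langevin Monte Carlo: A Proof without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the $\widetilde{\mathcal O}(\sqrt d/\epsilon)$ mixing time bound of Li, Zha and Tao (2022) for unadjusted Langevin Monte Carlo (LMC) in 2-Wasserstein distance. The proof compares LMC with an exactly stationary Markov chain instead of the Langevin diffusion. Differentiating one expression along a Hamiltonian flow shows that this chain is an implicit Euler scheme up to a small error of conditional mean zero. For an $L$-smooth, $m$-strongly-convex potential and any step size $h\le 1/L$, we obtain a discretization error of at most $(1+\sqrt2)L\sqrt{d/m}\,h$. This implies the original theorem with its constants. It also recovers the stronger theorem of Pedrotti and Whalley (2026), with $1+\sqrt2$ in place of $6$, and without their Poisson equation, spectral calculus or regularization argument.

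## 1 Introduction

Sampling from a density $\mu\propto e^{-f}$ on $\mathbb R^d$ is a basic task in statistics and machine learning, and LMC is among the simplest algorithms for it. LMC is biased, so its cost depends on how small the step size must be for the bias to fall below a tolerance $\epsilon$. For smooth and strongly convex $f$, early analyses gave an $\widetilde{\mathcal O}(d/\epsilon^2)$ mixing time in 2-Wasserstein distance (Dalalyan, 2017; Durmus et al., 2019), and $\widetilde{\mathcal O}(d/\epsilon)$ when the Hessian is also Lipschitz (Durmus and Moulines, 2019).

Li, Zha and Tao (2022) reached the optimal order $\widetilde{\mathcal O}(\sqrt d/\epsilon)$ by refining the mean-square analysis of Milstein and Tretyakov (2004) and Li et al. (2019). They couple LMC to the Langevin diffusion and bound the mean of the one-step error by Itô's formula, which requires a growth condition on $\nabla\Delta f$. Related bounds under third-order conditions appear in Durmus and Eberle (2024) and Dalalyan and Karagulyan (2026).

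The closest earlier work, and the simplest proof we know of, is that of Pedrotti and Whalley (2026), who removed the third-order condition. They also couple LMC to the diffusion, and they split the one-step error into a telescoping term and a martingale increment. The telescoping term comes from a discrete Poisson equation, which they solve and estimate by spectral calculus for the Langevin generator. They do this for smooth potentials, and then reach $\mathcal C^2$ potentials by Gaussian regularization and a stability estimate for the invariant law of LMC.

**Our contributions.** The main contribution is a change of reference process that makes this machinery unnecessary. We construct a chain $y_k$, with law exactly $\mu$ at every step, such that

$$
y_{k+1}+h\nabla f(y_{k+1})=y_k+\sqrt{2h}\,\xi_{k+1}+r_{k+1}.
$$

Here $\xi_{k+1}$ is standard Gaussian, and $r_{k+1}$ has conditional mean zero and second moment at most $L^2dh^3$. The construction uses Bayes' rule, Liouville's theorem and the product rule, and it applies directly to $\mathcal C^2$ potentials. The solution of the Poisson equation is replaced by the explicit function $h\nabla f$, and the mean of the local error needs no estimate because it is zero.

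The removal of the third-order condition and the order of the resulting bound are due to Pedrotti and Whalley. So is the short recursion that accumulates the local errors, which we reprove. What is new, to our knowledge, is the coupling in Theorem 3.1 and the smaller constant it yields. The complete proof of the error bound is in Appendices A and B.1.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. The distance $W_2(\mu_1,\mu_2)$ is the infimum of $\|u-v\|_{L^2}$ over all couplings $u\sim\mu_1$, $v\sim\mu_2$. Logarithmic factors are suppressed in $\widetilde{\mathcal O}$.

**Target distribution.** The target is $\mu\propto e^{-f}$, and we make a single assumption.

**A1 (Smoothness and Strong Convexity).** *$f\in\mathcal C^2(\mathbb R^d)$, and $mI\preceq\nabla^2f\preceq LI$ everywhere, for some $0<m\le L$.*

Put $\kappa=L/m$. We use two elementary consequences of A1. First, for all $x,y$,

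$$
\nabla f(x)-\nabla f(y)=H\,(x-y),\qquad H=\int_0^1\nabla^2f\big(y+s(x-y)\big)\,ds,\qquad mI\preceq H\preceq LI. \tag{1}
$$

Second, the vector field $e^{-f}\nabla f$ has Gaussian decay, so its divergence integrates to zero. This gives

$$
\mathbb E_\mu\|\nabla f\|^2=\mathbb E_\mu\Delta f\le Ld. \tag{2}
$$

**Langevin Monte Carlo Algorithm.** Given a step size $h>0$ and a possibly random starting point $\bar x_0$, LMC iterates

$$
\bar x_{k+1}=\bar x_k-h\nabla f(\bar x_k)+\sqrt{2h}\,\xi_{k+1}, \tag{3}
$$

where the $\xi_k$ are i.i.d. standard Gaussian vectors independent of $\bar x_0$. We write $w_0=W_2(\mathrm{Law}(\bar x_0),\mu)$ and assume $w_0<\infty$. The mixing time $\tau_{\rm mix}(\epsilon)$ is the first $k$ with $W_2(\mathrm{Law}(\bar x_k),\mu)\le\epsilon$.

**Hamiltonian Flow.** We need one classical theorem (Liouville's theorem together with conservation of energy; see Arnold, 1989, §§15–16). If $\mathcal H\in\mathcal C^2(\mathbb R^{2d})$ has Lipschitz gradient, then the flow of $\dot q=\nabla_p\mathcal H$, $\dot p=-\nabla_q\mathcal H$ exists for all time and preserves both $\mathcal H$ and Lebesgue measure. It therefore preserves any probability density that is a function of $\mathcal H$.

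## 3 Mean-Square Analysis Based on a Stationary Reference Chain

A bound in $W_2$ only requires a reference process whose marginals are $\mu$. We are free to choose one with a convenient local error.

**Theorem 3.1 (Local Error).** *Suppose A1 holds and $h>0$. Let $y_0\sim\mu$ be measurable with respect to a $\sigma$-algebra $\mathcal F_0$. On an enlarged probability space, there are a filtration $(\mathcal F_k)_{k\ge0}$ and adapted random vectors $(y_k,\xi_k,r_k)_{k\ge1}$ such that, for every $k\ge0$,*

$$
y_{k+1}+h\nabla f(y_{k+1})=y_k+\sqrt{2h}\,\xi_{k+1}+r_{k+1}, \tag{4}
$$

*and*

- *(a) $y_{k+1}\sim\mu$;*
- *(b) $\xi_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$;*
- *(c) $\mathbb E[r_{k+1}\mid\mathcal F_k]=0$ and $\mathbb E\|r_{k+1}\|^2\le L^2dh^3$.*

**Remark (what is borrowed).** In law, $(y_k)$ is the proximal sampler of Lee, Shen and Tian (2021): add Gaussian noise, then resample from the posterior. Its interpretation as a proximal method is developed by Chen et al. (2022). The task here is to extract an exactly Gaussian increment from the resampling step. We do so by running Hamiltonian dynamics for the posterior, as in Hamiltonian Monte Carlo (Duane et al., 1987), for time $\pi/2$. This is the familiar time at which a harmonic oscillator turns its initial momentum into its position (see, e.g., Vishnoi, 2021).

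The left side of (4) suggests comparing LMC with $y_k+h\nabla f(y_k)$. Corrections of this form are known in numerical analysis as postprocessing (e.g., Vilmart, 2015).

**Theorem 3.2 (Global Error).** *In the setting of Theorem 3.1, suppose $h\le1/L$. Let $z_k$ be the LMC iterates started at $z_0=y_0$ and driven by the $\xi_k$ of that theorem. Then, for every $k\ge0$,*

$$
\|z_k-y_k\|_{L^2}\le C_\star h,\qquad\text{where}\quad C_\star=(1+\sqrt2)\,L\sqrt{d/m}.
$$

## 4 Non-Asymptotic Analysis of Langevin Monte Carlo Algorithm

Two LMC chains driven by the same noise approach each other geometrically. Theorem 3.2 therefore extends to any initialization.

**Theorem 4.1 (Non-Asymptotic Error Bound: LMC).** *Under A1, for all $0<h\le1/L$ and $k\ge0$,*

$$
W_2(\mathrm{Law}(\bar x_k),\mu)\le(1-mh)^k\,w_0+C_\star h. \tag{5}
$$

**Theorem 4.2 (Upper Bound of Mixing Time: LMC).** *Under A1, take $h=\min\{1/L,\ \epsilon/(2C_\star)\}$. If $w_0\le\epsilon$, then $\tau_{\rm mix}(\epsilon)=0$. Otherwise,*

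$$
\tau_{\rm mix}(\epsilon)\le\left\lceil\max\Big\{\kappa,\ \frac{2C_\star}{m\epsilon}\Big\}\log\frac{2w_0}{\epsilon}\right\rceil=\widetilde{\mathcal O}\Big(\frac{\sqrt d}{\epsilon}\Big).
$$

Li, Zha and Tao assume in addition that $\nabla f(0)=0$, $f\in\mathcal C^3$ and $\|\nabla\Delta f(x)\|\le G(1+\|x\|)$. Their Theorems 4.1 and 4.2 follow from the results above, and these extra hypotheses are not used.

**Corollary 4.3 (The Bounds of Li, Zha and Tao).** *Suppose A1 holds. For any $G\ge0$, set*

$$
C_{\rm LMC}=\frac{10(L^2+G)}{m^{3/2}}\sqrt{2d+m\big(\mathbb E\|\bar x_0\|^2+1\big)}.
$$

*Then, for $0<h\le 1/(4\kappa L)$ and $k\ge0$,*

$$
W_2(\mathrm{Law}(\bar x_k),\mu)\le e^{-mkh}w_0+C_{\rm LMC}\,h.
$$

*Moreover, with the step size of Theorem 4.2,*

$$
\tau_{\rm mix}(\epsilon)\le\max\Big\{4\kappa^2,\ \frac{2C_{\rm LMC}}{m\epsilon}\Big\}\log\frac{2w_0}{\epsilon}
$$

*whenever the logarithm is nonnegative. When it is negative, $\tau_{\rm mix}(\epsilon)=0$.*

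Table 1 summarizes the three proofs.

**Table 1.** Proofs of an $\mathcal O(\sqrt d\,h)$ error bound for LMC under A1.

| | Extra assumption | Step size | Coefficient of $L\sqrt{d/m}\,h$ | Tools |
|---|---|---|---|---|
| Li, Zha and Tao (2022) | growth of $\nabla\Delta f$ | $h\le\frac1{4\kappa L}$ | at least $10\sqrt2\,\kappa$ | diffusion, Itô's formula, weak and strong error estimates, moment bounds |
| Pedrotti and Whalley (2026) | none | $h\le\frac1L$ | $6$ | diffusion, Poisson equation, spectral calculus, regularization |
| This work | none | $h\le\frac1L$ | $1+\sqrt2$ | Bayes' rule, Liouville's theorem |

**Optimality.** The dependence on $d$ and $\epsilon$ cannot be improved. For completeness we include the lower bound of Li, Zha and Tao (2022, Theorem 4.3). Its proof, in Appendix B.4, is their Gaussian computation.

**Theorem 4.4 (Lower Bound of Mixing Time).** *On $\mathbb R^{2d}$, let $f(x)=\frac12\sum_{i\le d}x_i^2+\frac L2\sum_{i>d}x_i^2$ with $L\ge4$, and let $\bar x_0=(1,\dots,1)$. For every step size in the stable range $0<h<2/L$,*

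$$
\tau_{\rm mix}(\epsilon)\ge\frac{\sqrt d}{8\epsilon}\log\frac{\sqrt d}{\epsilon}.
$$

**Discussion.** Starting LMC from its invariant law $\mu_h$ and letting $k\to\infty$ in (5) gives $W_2(\mu_h,\mu)\le C_\star h$. This is Theorem 1 of Pedrotti and Whalley (2026) with a smaller constant.

Our argument is specific to LMC. It bypasses, and does not reprove, the general framework for contractive SDEs that Li, Zha and Tao use as a tool. The Poisson equation approach also has other uses, for example in the analysis of midpoint methods (Chen et al., 2026).

## 5 An Exactly Solvable Example

The Gaussian potential $f(x)=\frac L2\|x\|^2$ shows how much is lost in our estimates.

For the local error, put $\omega=\sqrt{1+Lh}$. The flow in Appendix A.1 is then a harmonic oscillator of frequency $\omega$, and solving it gives

$$
\mathbb E\|r_k\|^2=dh\Big(\omega^2+1-2\omega\sin\frac{\pi\omega}{2}\Big)=\Big(\frac{4+\pi^2}{16}+o(1)\Big)L^2dh^3\qquad(h\to0).
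$$

The constant is about $0.87$, compared with $1$ in Theorem 3.1.

For the global error, the invariant law of LMC is $\mu_h=\mathcal N\big(0,\frac{2}{L(2-Lh)}I\big)$. Hence

$$
W_2(\mu_h,\mu)=\sqrt{d/L}\,\big((1-Lh/2)^{-1/2}-1\big)\ge\tfrac14\sqrt{Ld}\,h.
$$

For this target, $C_\star h$ is within a factor of $10$ of the true bias for all $d$ and all $h\le1/L$.

## 6 Conclusion

The proximal sampler can be realized as an implicit Euler scheme whose local error is a martingale difference of size $L\sqrt d\,h^{3/2}$. The $\widetilde{\mathcal O}(\sqrt d/\epsilon)$ mixing time of LMC then follows from one scalar recursion.

Two directions seem worth pursuing. (i) The proof of Theorem 3.1 uses the bound on the Hessian but not convexity, so the coupling may be useful for non-log-concave targets. (ii) Similar stationary reference chains may simplify the analysis of kinetic Langevin samplers.

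## A Proof of Results in Section 3

### A.1 Proof of Theorem 3.1 (Local Error)

*Proof.* Suppose $\mathcal F_k$ and $y_k\sim\mu$ have been constructed. Draw a standard Gaussian $\eta$ independent of $\mathcal F_k$, and put $c=y_k+\sqrt h\,\eta$ and $\mathcal G=\sigma(\mathcal F_k,\eta)$. By Bayes' rule, the law of $y_k$ given $c$ is

$$
\nu_c(dq)\propto\exp\Big(-f(q)-\frac{\|q-c\|^2}{2h}\Big)\,dq .
$$

In particular, the average of $\nu_c$ over $c$ is $\mu$.

Conditionally on $\mathcal G$, draw a fresh pair $(q_0,p_0)\sim\nu_c\otimes\mathcal N(0,hI)$. Its conditional density is proportional to $e^{-\mathcal H/h}$, where

$$
\mathcal H(q,p)=hf(q)+\tfrac12\|q-c\|^2+\tfrac12\|p\|^2 .
$$

Let $(q_t,p_t)$ follow the Hamiltonian flow

$$
\dot q_t=p_t,\qquad \dot p_t=-\big(q_t+h\nabla f(q_t)-c\big).
$$

This flow preserves the density (Section 2), so

$$
\mathrm{Law}(q_t,p_t\mid\mathcal G)=\nu_c\otimes\mathcal N(0,hI)\qquad\text{for every }t. \tag{6}
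$$

By the product rule and the equations of motion,

$$
\frac{d}{dt}\Big[\big(q_t+h\nabla f(q_t)-c\big)\sin t+p_t\cos t\Big]=h\,\nabla^2f(q_t)\,p_t\,\sin t .
$$

Integrating from $0$ to $\pi/2$ gives

$$
q_{\pi/2}+h\nabla f(q_{\pi/2})=c+p_0+h\int_0^{\pi/2}\nabla^2f(q_t)\,p_t\,\sin t\,dt .
$$

This is (4), with

$$
y_{k+1}=q_{\pi/2},\qquad \xi_{k+1}=\frac{\sqrt h\,\eta+p_0}{\sqrt{2h}},\qquad r_{k+1}=h\int_0^{\pi/2}\nabla^2f(q_t)\,p_t\,\sin t\,dt,
$$

and $\mathcal F_{k+1}=\sigma(\mathcal G,q_0,p_0)$. It remains to check the three properties.

(a) By (6), the law of $y_{k+1}$ is the average of $\nu_c$ over $c$, which is $\mu$.

(b) Given $\mathcal F_k$, the vectors $\sqrt h\,\eta$ and $p_0$ are independent, each with law $\mathcal N(0,hI)$.

(c) Since $\sin t\,dt$ is a probability measure on $[0,\pi/2]$, Jensen's inequality, A1 and (6) give

$$
\mathbb E\|r_{k+1}\|^2\le h^2L^2\int_0^{\pi/2}\mathbb E\|p_t\|^2\sin t\,dt=L^2dh^3 .
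$$

By (6) again, conditionally on $\mathcal G$, the vector $p_t$ is centered and independent of $q_t$. Thus $\mathbb E[\nabla^2f(q_t)\,p_t\mid\mathcal G]=0$ for every $t$. Fubini's theorem and $\mathcal F_k\subset\mathcal G$ give $\mathbb E[r_{k+1}\mid\mathcal F_k]=0$. ∎

### A.2 Proof of Theorem 3.2 (Global Error)

The recursion below is that of Pedrotti and Whalley (2026, Eqs. (14)–(15)), with $h\nabla f$ in the role of their Poisson corrector.

*Proof.* Put $g_k=h\nabla f(y_k)$ and $e_k=z_k-y_k-g_k$. By (2), $\mathbb E\|g_k\|^2\le Ldh^2$. By (1),

$$
h\nabla f(z_k)=g_k+hH_k(e_k+g_k)
$$

for an $\mathcal F_k$-measurable symmetric matrix $H_k$ with $mI\preceq H_k\preceq LI$. Subtracting (4) from the LMC update cancels the Gaussian term and leaves

$$
e_{k+1}=z_k-y_k-h\nabla f(z_k)-r_{k+1}=\big[(I-hH_k)\,e_k+hH_k(-g_k)\big]-r_{k+1}.
$$

The eigenvalues of $hH_k$ lie in $[mh,Lh]\subset[0,1]$. In an orthonormal eigenbasis, each coordinate of the bracket is therefore a convex combination of the corresponding coordinates of $e_k$ and $-g_k$. By convexity of the square, the squared norm of the bracket is at most $(1-mh)\|e_k\|^2+Lh\|g_k\|^2$.

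The bracket is $\mathcal F_k$-measurable, so by (c) it is orthogonal to $r_{k+1}$ in $L^2$. Hence

$$
\mathbb E\|e_{k+1}\|^2\le(1-mh)\,\mathbb E\|e_k\|^2+2L^2dh^3 .
$$

Since $e_0=-g_0$, we have $\mathbb E\|e_0\|^2\le Ldh^2\le2L^2dh^2/m$. By induction, $\mathbb E\|e_k\|^2\le2L^2dh^2/m$ for all $k$. Finally,

$$
\|z_k-y_k\|_{L^2}\le\|e_k\|_{L^2}+\|g_k\|_{L^2}\le\sqrt2\,L\sqrt{d/m}\,h+\sqrt{Ld}\,h\le C_\star h. \qquad ∎
$$

## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.1 (Non-Asymptotic Error Bound: LMC)

*Proof.* Take any coupling of $\bar x_0$ with $y_0\sim\mu$, and apply Theorem 3.1 with $\mathcal F_0=\sigma(\bar x_0,y_0)$. By (b), the $\xi_k$ are i.i.d. standard Gaussian and independent of $\bar x_0$, so they may drive both $\bar x_k$ and $z_k$. By (1), the map $x\mapsto x-h\nabla f(x)$ is $(1-mh)$-Lipschitz. Using $y_k\sim\mu$ and Theorem 3.2,

$$
W_2(\mathrm{Law}(\bar x_k),\mu)\le\|\bar x_k-z_k\|_{L^2}+\|z_k-y_k\|_{L^2}\le(1-mh)^k\|\bar x_0-y_0\|_{L^2}+C_\star h .
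$$

Take the infimum over the initial coupling. ∎

### B.2 Proof of Theorem 4.2 (Upper Bound of Mixing Time: LMC)

*Proof.* The case $w_0\le\epsilon$ is immediate. Otherwise, the chosen step size satisfies $C_\star h\le\epsilon/2$ and

$$
A:=\frac1{mh}=\max\Big\{\kappa,\frac{2C_\star}{m\epsilon}\Big\}.
$$

The first term of (5) is at most $e^{-k/A}w_0$, which is at most $\epsilon/2$ once $k\ge A\log(2w_0/\epsilon)$. ∎

### B.3 Proof of Corollary 4.3 (The Bounds of Li, Zha and Tao)

*Proof.* We have $C_{\rm LMC}\ge10\sqrt2\,\kappa L\sqrt{d/m}\ge5C_\star$. The error bound follows from (5), because $1/(4\kappa L)\le1/L$ and $1-mh\le e^{-mh}$.

For the mixing time, we may assume $w_0>\epsilon$, since otherwise $\tau_{\rm mix}(\epsilon)=0$. Put $\ell=\log(2w_0/\epsilon)$. Then $A\ell>\log2>\frac12$, so $\lceil A\ell\rceil\le A\ell+1\le3A\ell$. The claim follows from Theorem 4.2 and $3A\le\max\{4\kappa^2,\ 2C_{\rm LMC}/(m\epsilon)\}$. ∎

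### B.4 Proof of Theorem 4.4 (Lower Bound of Mixing Time)

*Proof.* Put $a=\epsilon/\sqrt d$. We may assume $a<1$, since otherwise the bound is trivial. The first $d$ coordinates of $\bar x_k$ are i.i.d. $\mathcal N(b,\sigma^2)$, where

$$
b=(1-h)^k,\qquad \sigma^2=\frac{2(1-b^2)}{2-h}.
$$

Suppose $W_2(\mathrm{Law}(\bar x_k),\mu)\le\epsilon$. Projecting onto these coordinates gives $b^2+(\sigma-1)^2\le a^2$, so $b\le a$ and $\sigma\le1+a$. It follows that $2(1-a^2)/(2-h)\le(1+a)^2$, which rearranges to $h\le4a/(1+a)\le4a$.

Since $h<2/L\le\frac12$, we also have $e^{-2hk}\le b\le a$. Therefore

$$
k\ge\frac1{2h}\log\frac1a\ge\frac1{8a}\log\frac1a. \qquad ∎
$$
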